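\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cN}{\mathcal N}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\F}{\mathrm F}
\newcommand{\one}{\mathbf 1}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\avg}{avg}

\title{\textbf{Joint Community Detection and Rotational Synchronization\\ Below the Spectral Threshold}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $n$ objects belongs to one of $K$ clusters and carries a rotation in $\SO(d)$. A pairwise alignment is a noisy copy of the relative rotation within a cluster, and is uniformly random across clusters. We study this problem for Langevin noise of fixed concentration $\lambda$, with $d\to\infty$ and $n\lambda^2/(Kd^2)\to\alpha$. The spectral method needs $\alpha>K$. We prove that the threshold for exact clustering and for synchronization is $\alpha=1$, and that for large $\lambda$ it is attained in polynomial time. For $\alpha<1$ the rotations cannot be estimated even if the clusters are given. Nevertheless, a semidefinite program built from traces along cycles partially recovers the clusters whenever $\frac{\lambda^2\alpha}{2K}[(1-\alpha/K)^{-2}-1]>1$. For two clusters and $\lambda\ge2$ no algorithm does better. For two clusters and every $\lambda$ we compute the limiting mutual information for $\alpha<1$ and the information-theoretic threshold, by showing that integrating out the rotations leaves a planted mixed $p$-spin model.
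\end{abstract}

\section{Introduction}

When rotated objects come from several categories, a pairwise alignment is meaningful only if the two objects are of the same kind. One must then find the categories and the rotations from the same measurements. Fan, Khoo and Zhao~\cite{FKZ}, motivated by class averaging in cryo-electron microscopy, modelled this by a block model whose edges carry rotations. An edge inside a cluster shows the true relative rotation, and an edge between clusters shows a uniformly random one. Their central point is that the consistency of alignments around cycles is itself evidence about the clusters. They proved exact recovery guarantees for semidefinite programs (SDPs), and listed the information-theoretic limit and the treatment of noisy alignments among their open problems.

Later work gave sufficient conditions for a spectral method~\cite{FKZ2} and a generalized power method~\cite{CCS}. Fan and Zhao~\cite{FZ} found the sharp exact recovery threshold for finite groups with exact alignments inside the clusters. In these algorithms, cycle consistency helps to find the clusters by way of estimating the rotations. This leaves two basic questions. Can the alignments reveal the clusters when they are too noisy for the rotations to be estimated at all? And does synchronization need more data because the clusters are unknown?

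We answer both questions in high dimension. We keep the uniformly random alignments across clusters, and add Langevin noise of fixed concentration $\lambda$ inside clusters. Every pair is observed, so the graph says nothing about the clusters. Each single alignment is uniformly distributed, so all of the information lies in cycles. The transitions occur when $n$ is of order $d^2$.

For synchronization alone over a fixed compact group, thresholds and mutual information were studied in~\cite{PWBM,YWF}. Li~\cite{Li} gives conditional evidence that the spectral threshold is the computational limit for $\mathrm O(d)$ synchronization when $d=n^{o(1)}$. The closest phenomenon to ours that we know is in the ordinary block model. There the Kesten--Stigum bound can be beaten in polynomial time when the number of clusters is much larger than $\sqrt n$~\cite{CMSW}, and~\cite{CGV} locates the resulting low-degree threshold up to logarithmic factors. Here the number of clusters is fixed, and it is the rank $Kd$ of the signal that has order $\sqrt n$. We obtain exact constants, and our lower bounds hold for all estimators. Cycle statistics have also been used to detect corrupted edges in robust synchronization~\cite{LS,LSL}.

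\subsection{Our contributions}
Let $\alpha=\lim n\lambda^2/(Kd^2)$. The leading eigenvectors of the observation matrix are uninformative for $\alpha\le K$. We prove the following.
\begin{enumerate}
\item An SDP built from cycle traces finds a partition correlated with the clusters for all $\alpha>\alpha_c$. Here $\alpha_c$ is explicit and $\alpha_c<\min\{K,K/\lambda\}$ (Theorem~\ref{thm:sdp}).
\item For two clusters we find the information-theoretic threshold $\alpha_*$ of this task for every $\lambda$. It is always less than $1$, and it equals $\alpha_c$ when $\lambda\ge2$ (Theorem~\ref{thm:it}).
\item For every $K$, exact clustering and synchronization both have threshold $\alpha=1$. For synchronization the threshold is the same if the clusters are given. For $\lambda\ge\lambda_0(K)$ it is attained in polynomial time, with $K$ times fewer objects than the spectral method needs (Theorem~\ref{thm:exact}).
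\end{enumerate}
Thus for two clusters, at every noise level, there is a phase $\alpha_*<\alpha<1$ in which cycle consistency reveals the clusters although the rotations cannot be estimated. For large $\lambda$ both phase boundaries are attained efficiently.

The proofs rest on two tools. The first says that exponentially many weighted sums of cycle traces behave jointly like a Gaussian process (Proposition~\ref{prop:main}). The second is a sub-Gaussian inequality for Haar measure with the optimal constant (Theorem~\ref{thm:subg}). With it we show that for $\alpha<1$ the cycle traces determine the likelihood up to a factor $e^{o(n)}$.

\subsection{Organization}
Section~\ref{sec:model} defines the model. Section~\ref{sec:main} states the results and derives them from lemmas. Section~\ref{sec:open} lists open problems. Appendix~\ref{app:A} contains the estimates on random rotations, and Appendix~\ref{app:B} proves the lemmas.

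\subsection{Notations}
We write $\|\cdot\|$ and $\|\cdot\|_\F$ for the operator and Frobenius norms, and $\langle X,Y\rangle=\Tr(X^\top Y)$. An $nd\times nd$ matrix $X$ has $d\times d$ blocks $X_{ij}$. Its principal submatrix on $S\subset[n]$ is $X_S$, padded with zeros when needed. Let $\Pi=I_n-\one\one^\top/n$ and $a\wedge b=\min\{a,b\}$. Constants $c,C>0$ may depend on all fixed parameters, and $\tO$ hides powers of $\log n$. ``With high probability'' (w.h.p.) means with probability tending to one.

\section{The probabilistic model and problem formulation}
\label{sec:model}
For $B\in\R^{d\times d}$, the Langevin law $\nu_B$ has density $e^{\langle B,U\rangle}/\cZ(B)$ with respect to Haar measure on $\SO(d)$. In particular $\nu_0$ is Haar measure. Let the labels $x_i\in[K]$ and the rotations $R_i\in\SO(d)$ be independent and uniform, and let $C_a=\{i:x_i=a\}$. Given these, we observe independently for $i<j$
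\begin{equation}
A_{ij}\sim\nu_{\lambda M^*_{ij}},\qquad M^*_{ij}=1\{x_i=x_j\}\,R_iR_j^\top .
\end{equation}
Set $A_{ji}=A_{ij}^\top$, $A_{ii}=0$ and $M^*_{ii}=I_d$. For fixed cluster sizes, the objective $\langle A,M\rangle$ of~\cite{FKZ} is an affine function of the log-likelihood of this model. Throughout, $K\ge2$ and $\lambda>0$ are fixed, $n,d\to\infty$, and
\begin{equation}
\rho:=\frac\lambda d,\qquad \frac{n\rho^2}{K}\to\alpha\in(0,\infty),\qquad\text{so that}\qquad \frac{d^2}{n}\to\gamma:=\frac{\lambda^2}{K\alpha}.
\end{equation}
The conditional mean of $A_{ij}$ is $(1+o(1))\rho M^*_{ij}$. Hence the signal has eigenvalues close to $\rho n/K\approx\sqrt{\alpha n/K}$, and the spectral threshold is $\alpha=K$ (see Remark~\ref{rem:spec}).

Call $y\in[K]^n$ \emph{balanced} if each class has size within $n^{2/3}$ of $n/K$. The labelling $x$ is balanced with probability $1-O(e^{-n^{1/3}})$. Whenever we condition on $x$, we assume that it is balanced.

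\subsection{Problem formulation}
Let $Z_{ij}=1\{x_i=x_j\}$ and $Z_0=Z-\one\one^\top/K\succeq0$. For balanced $x$ we have $\|\Pi Z\Pi-Z_0\|=o(n)$. Estimators may be randomized and may depend on $K,\lambda,\alpha$.
\begin{itemize}
\item \emph{Weak recovery}: output $s\in\{\pm1\}^n$ with $\liminf n^{-2}\,\E[s^\top Z_0s]>0$. For $K=2$ with labels $\pm1$, we have $s^\top Z_0s=\langle s,x\rangle^2/2$.
\item \emph{Exact recovery}: output the partition $\{C_a\}$ w.h.p.
\item \emph{Weak synchronization}: output $\widehat M$ with $\|\widehat M\|_\F\le1$ and $\liminf\E\langle\widehat M,M^*\rangle/(n\sqrt d)>0$.
\end{itemize}

\section{Semidefinite relaxation and recovery thresholds}
\label{sec:main}

\subsection{Cycle statistics}
For a cycle $c=(i_1,\dots,i_\ell)$ of the complete graph, let $\Tr A_c=\Tr(A_{i_1i_2}\cdots A_{i_\ell i_1})$. This does not depend on the starting point or the direction. As in color coding~\cite{AYZ}, give node $i$ the color $i\bmod\lfloor\log n\rfloor$. Let $\mathcal C_\ell$ be the set of unrooted, unoriented $\ell$-cycles whose nodes have distinct colors. For fixed $\ell$, only a fraction $O(1/\log n)$ of the sequences in $[n]^\ell$ repeat a color.

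Fix integers $L\ge3$ and $J$. A \emph{weight} $w$ consists of a symmetric function on $[n]^\ell$ for each $3\le\ell\le L$. Each of these functions must be a sum of at most $J$ products $f_1(i_1)\cdots f_\ell(i_\ell)$ with $|f_a|\le J$. Writing $\avg_\ell$ for the average over $[n]^\ell$, define
\begin{equation}\label{eq:H}
H[w]=\sum_{\ell=3}^Ld\rho^\ell\sum_{c\in\mathcal C_\ell}w(c)\Tr A_c,\qquad
\V(w,w')=\frac{d^2}2\sum_{\ell=3}^L\frac{(n\rho^2)^\ell}{\ell}\avg_\ell(ww').
\end{equation}
The basic example is $w_y=1\{y_{i_1}=\dots=y_{i_\ell}\}$ for a labelling $y$. We write $H_y=H[w_y]$. With $\omega_{ab}=\frac Kn\#\{i:y_i=a,\ y'_i=b\}$,
\begin{equation}\label{eq:omega}
\V(w_y,w_{y'})=\frac{\gamma n}2\sum_{\ell=3}^L\frac{\alpha^\ell}\ell\sum_{a,b}\omega_{ab}^\ell+o(n).
\end{equation}
For balanced $y=y'$ this equals $nv_L+o(n)$, where $v_L=\frac{\gamma K}2\sum_{\ell=3}^L\alpha^\ell/\ell$. Note that $v_\infty<\infty$ exactly when $\alpha<1$.

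Call a symmetric block matrix $B$ \emph{admissible} if $\|B_{ij}\|\le2\lambda$ for all $i,j$. Let $\Q_B$ be the law of $A$ when the $A_{ij}\sim\nu_{B_{ij}}$, $i<j$, are independent, and let $\E_B$ be its expectation. Given $(x,R)$, our data have law $\Q_{\lambda M^*}$.

\begin{proposition}\label{prop:main}
Fix $L,J,C$. Uniformly over admissible $B$ and over weights, with $h_w=H[w]-\E_BH[w]$, the following hold.
\begin{enumerate}
\item[(a)] $\displaystyle \E_BH[w]=\sum_{\ell=3}^L\frac{d\,(\rho/d)^\ell}{2\ell}\sum_{i\in[n]^\ell}w(i)\Tr(B_{i_1i_2}\cdots B_{i_\ell i_1})+o(n)$. For $B=\lambda M^*$ this is $\V(w,w_x)+o(n)$.
\item[(b)] $\E_B\exp(h_w\wedge Cn)\le\exp(\V(w,w)/2+o(n))$. Moreover, for fixed $t,v>0$, if $\V(w,w)\le vn+o(n)$ then $\Q_B(|h_w|\ge tn)\le\exp(-t^2n/(2v)+o(n))$.
\item[(c)] Take an indexed family of at most $e^{Cn}$ weights, real numbers $b_w$, and a centered Gaussian vector $(g_w)$ with $\max|\E g_wg_{w'}-\V(w,w')|=o(n)$. With probability $1-O(n^{-2})$,
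\[
\log\sum_we^{b_w+h_w}=\E\log\sum_we^{b_w+g_w}+o(n),\qquad \max_w(b_w+h_w)=\E\max_w(b_w+g_w)+o(n).
\]
\end{enumerate}
\end{proposition}

The cycle traces are uncorrelated under $\Q_0$, but they are far from independent. The proof in Appendix~\ref{app:prop} uses that they are eigenfunctions of the Laplacian. It combines Stein's method for eigenfunctions, as in Meckes~\cite{Meckes09}, with an interpolation like that of Nourdin, Peccati and Viens~\cite{NPV}.

\subsection{Weak recovery by an SDP}
Define
\begin{equation}\label{eq:Lambda}
\Lambda_L=\frac{\lambda^2}2\sum_{\ell=3}^L(\ell-1)\Big(\frac\alpha K\Big)^{\ell-1},\qquad
\Lambda:=\Lambda_\infty=\frac{\lambda^2\alpha}{2K}\bigg[\frac1{(1-\alpha/K)^2}-1\bigg]\quad(\alpha<K),
\end{equation}
and $\Lambda=\infty$ for $\alpha\ge K$. Let $\alpha_c$ be the value of $\alpha$ at which $\Lambda=1$. Triangles alone give $\Lambda_3=(\lambda\alpha/K)^2$, so $\alpha_c<K/\lambda$. Form the $n\times n$ matrices
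\[
T_{ij}=\sum_{\ell=3}^Ld\Big(\frac\rho K\Big)^\ell\sum_{c\in\mathcal C_\ell:\ i,j\in c}\Tr A_c\quad(i\ne j),\qquad T_{ii}=0,\qquad Y=\frac K{\sqrt{\Lambda_L}}\,\Pi T\Pi ,
\]
and let $\widehat X$ solve
\begin{equation}\label{eq:sdp}
\max_X\ \langle Y-2I_n,X\rangle\qquad\text{s.t.}\quad X\succeq0,\quad X_{ii}\le1,\quad i=1,\dots,n.
\end{equation}
Raise the diagonal entries of $\widehat X$ to one and call the result $X'$. Output $s=\operatorname{sign}(g)$, where $g\sim N(0,X')$. For fixed $L$ this takes polynomial time; it is enough to solve \eqref{eq:sdp} to additive error $o(n)$.

\begin{theorem}\label{thm:sdp}
Let $\Lambda>1$, and fix $L$ with $\Lambda_L>1$. Then $s$ achieves weak recovery.
\end{theorem}

\subsubsection{The sketch of proof}
As Montanari and Sen~\cite{MS} did for sparse graphs, we compare the SDP with one for a deformed Gaussian matrix. On bounded vectors, $N:=Y-\sqrt{\Lambda_L}\,\frac Kn\Pi Z\Pi$ acts like a Wigner matrix with spectral edge $2$.

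\begin{lemma}\label{lem:sdp}
W.h.p., $|\langle N,X\rangle|\le2\Tr X+o(n)$ uniformly over the feasible set of \eqref{eq:sdp}. If $\Lambda_L>1$, then w.h.p.\ the value of \eqref{eq:sdp} is at least $cn$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
By Lemma~\ref{lem:sdp}, w.h.p.\ $\sqrt{\Lambda_L}\frac Kn\langle\Pi Z\Pi,\widehat X\rangle\ge cn-o(n)$, so $\langle Z_0,\widehat X\rangle\ge c'n^2$. Given $A$, the mean of $ss^\top$ is $\frac2\pi\arcsin X'$, with $\arcsin$ taken entrywise. The Schur product theorem gives $\arcsin X'\succeq X'\succeq\widehat X$. Since $Z_0\succeq0$, the claim follows.
\end{proof}

\subsection{The information-theoretic limit for two clusters}
Let $K=2$ and $\alpha<1$. Write the labels as $\pm1$, and let $r(x,y)=\langle x,y\rangle/n$. With $u=\alpha/(2-\alpha)$ and $\zeta\sim N(0,1)$, define
\begin{gather*}
\xi(r)=\frac{\lambda^2}{2\alpha}\Big[-\log(1-u^2r^2)-\frac{\alpha^2r^2}4\Big],\qquad
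\psi(h)=\E\log\cosh(h+\sqrt h\,\zeta)-\frac h2,\\
\Psi(a)=\psi(\xi'(a))+\tfrac12\big(\xi(a)-a\,\xi'(a)\big)\quad(0\le a\le1),\qquad\Psi^*=\max_{[0,1]}\Psi .
\end{gather*}
Then $\Psi(0)=0$ and $\xi''(0)=\Lambda$.

\begin{theorem}\label{thm:it}
Let $K=2$.
\begin{enumerate}
\item[(a)] For $\alpha<1$, the mutual information satisfies $I(x;A)/n\to\xi(1)/2-\Psi^*$. If $x'$ is drawn from the posterior of $x$, then $\Psi(|r(x,x')|)\to\Psi^*$ in probability.
\item[(b)] For every $\lambda>0$, the number $\alpha_*=\inf\{\alpha<1:\Psi^*>0\}$ lies in $(0,1)$. Weak recovery is impossible for $\alpha<\alpha_*$ and possible for $\alpha_*<\alpha<1$.
\item[(c)] If $\lambda\ge2$, then $\alpha_*=\alpha_c$. Weak recovery is then possible if and only if $\Lambda>1$, in which case \eqref{eq:sdp} achieves it.
\end{enumerate}
\end{theorem}

\subsubsection{The sketch of proof}
\paragraph{Step 1: Replace the likelihood by cycle traces.}
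Let $p_y$ be the density, with respect to $\Q_0$, of $A$ given $x=y$; the rotations are integrated out. Put $p=2^{-n}\sum_yp_y$ and $\tilde p_y=\exp(H_y-nv_L/2)$.

\begin{lemma}\label{lem:lik}
Let $\varepsilon>0$, and fix $L$ with $v_\infty-v_L\le\varepsilon$. W.h.p.,
\[
H_x=nv_L+o(n),\qquad e^{-\varepsilon n}\tilde p_x\le p_x\le e^{2\varepsilon n}\tilde p_x,\qquad p\ge e^{-\varepsilon n}\,2^{-n}\sum_{y\ \mathrm{balanced}}\tilde p_y .
\]
\end{lemma}

Cycle expansions of a partition function or likelihood ratio are classical~\cite{ALR,MNS}. There the cycles contribute a term of order one. Here they contribute order $d^2\asymp n$, which competes with the entropy of the labels.

\paragraph{Step 2: Compute the free energy.}
For balanced $y,y'$, formula \eqref{eq:omega} becomes
\begin{equation}\label{eq:xiL}
\V(w_y,w_{y'})=nc_L+n\xi_L(r(y,y'))+o(n),\qquad \xi_L(r)=\gamma\sum_{\ell=3}^L\frac{(\alpha/2)^\ell}\ell\big[(1+r)^\ell+(1-r)^\ell-2\big],
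\end{equation}
where $c_L=v_L-\xi_L(1)\ge0$. Up to the constant $nc_L$, this is the covariance of a mixed even $p$-spin model. Summing the series shows that $\xi_L\to\xi$ in $C^1[-1,1]$. Let $\Psi_L$ be defined like $\Psi$, with $\xi_L$ in place of $\xi$. Then $\Psi_L\to\Psi$ uniformly.

\begin{lemma}\label{lem:free}
Let $\widetilde P(a)=2^{-n}\sum\tilde p_y$, summed over balanced $y$ with $|r(x,y)|=a$. W.h.p.,
\[
\tfrac1n\log\widetilde P(a)\le\tfrac12c_L+\Psi_L(a)+o(1)\ \text{ for all }a,\qquad
\tfrac1n\log\sum_a\widetilde P(a)\ge\tfrac12c_L+\max\Psi_L-o(1).
\]
\end{lemma}

\paragraph{Step 3: Analyze the potential.}
\begin{lemma}\label{lem:pot}
The point $1$ never maximizes $\Psi$. We have $0<\alpha_*<1$. If $\alpha<\alpha_*$, then $\Psi<0$ on $(0,1]$. If $\alpha_*<\alpha<1$, then $\Psi^*>0$. If $\lambda\ge2$, then $\alpha_*=\alpha_c$, and $\Psi<0$ on $(0,1]$ also at $\alpha=\alpha_c$.
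\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:it}]
Fix $\varepsilon$, and choose $L$ with $v_\infty-v_L\le\varepsilon$ and $|\Psi_L-\Psi|\le\varepsilon$. Call $y$ \emph{good} if it is balanced and $p_y\le e^{2\varepsilon n}\tilde p_y$. The pairs $(x',A)$ and $(x,A)$ have the same law, so $x'$ is good w.h.p. By Lemmas~\ref{lem:lik} and~\ref{lem:free}, w.h.p.
\[
p\ge e^{n(c_L/2+\Psi^*-3\varepsilon)},\qquad 2^{-n}\sum_{y\ \mathrm{good},\ |r(x,y)|=a}p_y\le e^{n(c_L/2+\Psi(a)+4\varepsilon)}\quad\text{for all }a.
\]
Hence the good $y$ with $\Psi(|r(x,y)|)\le\Psi^*-8\varepsilon$ have posterior mass at most $(n+1)e^{-\varepsilon n}$. This proves the second claim in (a).

The good $y$ carry at least half of the posterior mass w.h.p., so the same bounds give $\frac1n\log p=c_L/2+\Psi^*+O(\varepsilon)$. Also $\frac1n\log p_x=v_L/2+O(\varepsilon)$. Therefore $\frac1n\log(p_x/p)\to\xi(1)/2-\Psi^*$ in probability. The means converge too, because $p_x/p\le2^n$ and $\PP(p_x/p\le e^{-t})\le e^{-t}$. This proves (a).

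If $\Psi^*>0$, then $x'$ achieves weak recovery by (a). Conversely, for any estimator $s$, Cauchy--Schwarz gives
\begin{equation}\label{eq:any}
\E\,r(s,x)^2=n^{-2}\,\E\big\langle ss^\top,\E[xx^\top\mid A]\big\rangle\le\big(\E\,r(x,x')^2\big)^{1/2}.
\end{equation}
The right side tends to zero if $\Psi<0$ on $(0,1]$. Now (b) and (c) follow from Lemma~\ref{lem:pot} and Theorem~\ref{thm:sdp}.
\end{proof}

\subsection{Exact recovery and synchronization for any number of clusters}

\begin{theorem}\label{thm:exact}
Let $K\ge2$ and $\lambda>0$.
\begin{enumerate}
\item[(a)] If $\alpha<1$, exact recovery is impossible. Weak synchronization is impossible even when $x$ is given.
\item[(b)] If $\alpha>1$, exact recovery and weak synchronization are both possible.
\item[(c)] There is $\lambda_0$, depending only on $K$, such that for all $\lambda\ge\lambda_0$ and all $\alpha>1$ both are achieved in polynomial time.
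\end{enumerate}
\end{theorem}

\subsubsection{The sketch of proof}
\paragraph{Step 1: Rule out synchronization.}
\begin{lemma}\label{lem:nosync}
If $\alpha<1$, then $\E\big\|\E[M^*\mid A,x]\big\|_\F^2=O(nd)$.
\end{lemma}

\paragraph{Step 2: Cluster most nodes without estimating rotations.}
Errors are counted up to a permutation of the $K$ labels.

\begin{lemma}\label{lem:almost}
Let $\alpha\ge1$ and $\delta>0$. Some estimator makes at most $\delta n$ errors w.h.p. If $\lambda\ge\lambda_0(K)$, it can be chosen to run in polynomial time.
\end{lemma}

\paragraph{Step 3: Synchronize each cluster and correct the remaining nodes.}
Restricting $A$ to an approximate cluster keeps its signal eigenvalues and divides the norm of the noise by about $\sqrt K$. This is the source of the factor $K$. Let $P_S$ project onto the top $d$ eigenvectors of $A_S$, and let $A_{iS}$ be the block row $(A_{ij})_{j\in S}$.

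\begin{lemma}\label{lem:clean}
Let $\alpha>1$. There are $\delta,c>0$ such that w.h.p.\ the following holds for all $a$, all $S$ with $|S\triangle C_a|\le\delta n$, and all $i\notin S$. We have $\langle P_S,M^*_S\rangle\ge cnd$, and $\|A_{iS}P_S\|_\F^2>(1+c)d$ if and only if $i\in C_a$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
(a) By Lemma~\ref{lem:nosync}, any $\widehat M(A,x)$ with $\|\widehat M\|_\F\le1$ has $\E\langle\widehat M,M^*\rangle=O(\sqrt{nd})$. For $K=2$, Theorem~\ref{thm:it}(a) and Lemma~\ref{lem:pot} keep the right side of \eqref{eq:any} away from $1$, which rules out exact recovery. For larger $K$, reveal $C_3,\dots,C_K$. What remains is the two-cluster model on $(2/K+o(1))n$ nodes, with the same $\alpha$.

(b), (c) Lemma~\ref{lem:almost} gives classes $S_1,\dots,S_K$ with at most $\delta n/2$ errors. Assign node $i$ to the $a$ that maximizes $\|A_{iS}P_S\|_\F$ for $S=S_a\setminus\{i\}$. By Lemma~\ref{lem:clean}, w.h.p.\ this gives the true partition. With that partition, $\widehat M=(Kd)^{-1/2}\sum_aP_{C_a}$ has unit Frobenius norm and $\langle\widehat M,M^*\rangle\ge cn\sqrt d$.
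\end{proof}

\section{Conclusion and open problems}
\label{sec:open}
In high dimension, cycle consistency reveals the clusters before the rotations can be estimated. Clustering by cycles first then allows synchronization at the threshold it would have if the clusters were known.

Several questions remain. We prove no computational lower bound. In particular, we do not know whether $\Lambda=1$ is the limit of efficient weak recovery for small $\lambda$ or for $K\ge3$. Our constant $\lambda_0(K)$ is large and has not been optimized, and we have not treated exact recovery at $\alpha=1$. Our results concern the complete graph and $d\to\infty$, whereas~\cite{FKZ} treats sparse graphs and fixed $d$. It would be interesting to find the analogue of \eqref{eq:Lambda} on sparse graphs, where short cycles are rare, and when $K$ grows with $Kd\asymp\sqrt n$.

\appendix

\section{Important technical ingredients}
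\label{app:A}
Haar measure on $\SO(d)$ has density $1+\det U$ with respect to Haar measure on $\mathrm O(d)$. A monomial of degree less than $d$ misses some row of $U$. Changing the sign of that row shows that the monomial is orthogonal to $\det U$. Thus the two measures have the same moments of degree less than $d$, and the odd ones among these vanish.

\subsection{Concentration under Langevin laws}
Lipschitz constants refer to the Frobenius norm, and $d$ is large.

\begin{lemma}\label{lem:conc}
Let $\nu$ be a product of $k$ laws $\nu_{B_e}$ with $\|B_e\|\le2\lambda$, and let $\E_0$ refer to the product of Haar measures. If $f$ is $a$-Lipschitz, then
\[
\log\E_\nu e^{f-\E_\nu f}\le Ca^2/d,\qquad|\E_\nu f-\E_0f|\le Ca\sqrt{k/d}.
\]
\end{lemma}
\begin{proof}
In the Frobenius metric, $\SO(d)$ has Ricci curvature $(d-2)/4$~\cite{Meckes}. Along a geodesic $Ue^{t\Omega}$, the second derivative of $\langle B_e,U\rangle$ is at most $2\lambda\|\Omega\|_\F^2$ in absolute value. By the Bakry--\'Emery criterion and tensorization, $\nu$ satisfies a logarithmic Sobolev inequality with constant $O(1/d)$. Herbst's argument gives the first bound; see~\cite[Chapter 5]{Meckes}.

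The relative entropy of $\nu_{B_e}$ with respect to $\nu_0$ is at most $\log(\cZ(2B_e)/\cZ(B_e)^2)$. This is $O(1)$, by the first bound and $\cZ\ge1$. The entropy inequality then gives $t|\E_\nu f-\E_0f|\le Ck+Ct^2a^2/d$ for all $t>0$. Optimize in $t$.
\end{proof}

Let $(\Omega_\beta)$ be an orthonormal basis of the skew-symmetric matrices. Let $\Delta$ be the sum of the second derivatives along the curves $Ue^{t\Omega_\beta}$. A direct computation gives $\sum_\beta\Omega_\beta X\Omega_\beta=\frac12(X^\top-(\Tr X)I)$. In particular $\Delta U=-\frac{d-1}2U$. A function with Euclidean gradient $G$ has Riemannian gradient $\frac12(G-UG^\top U)$.

\begin{lemma}\label{lem:mean}
If $\|B\|\le2\lambda$ and $U\sim\nu_B$, then $\|\E U-B/d\|_\F=O(d^{-5/2})$.
\end{lemma}
\begin{proof}
For smooth $f$, the sum of $\Delta f$ and the derivative of $f$ in the direction $\frac12(B-UB^\top U)$ has mean zero under $\nu_B$. Taking $f=U$ and $f=UB^\top U$ gives
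\begin{align*}
(d-1)\,\E U&=B-\E[UB^\top U],\\
(d-1)\,\E[UB^\top U]&=B-\E[\langle B,U\rangle U]+\E\big[\tfrac12(BB^\top U+UB^\top B)-UB^\top UB^\top U\big].
\end{align*}
Test the last two expectations against a matrix $D$ with $\|D\|_\F=1$. By Lemma~\ref{lem:conc}, $\E\langle B,U\rangle^2=O(1)$ and $\E\langle D,U\rangle^2=O(1/d)$, so the first contributes $O(d^{-1/2})$. The second is the mean of an $O(1)$-Lipschitz function whose Haar mean is zero, so it is also $O(d^{-1/2})$. Hence $\|\E[UB^\top U]-B/d\|_\F=O(d^{-3/2})$. Substitute this into the first identity.
\end{proof}

The mean of $\nu_{\lambda I}$ commutes with $\SO(d)$, so it is a scalar matrix. Thus $\E[A\mid x,R]=\bar\rho(M^*-I)$ with $\bar\rho=(1+o(1))\rho$.

For admissible $B$, Lemma~\ref{lem:mean} gives $\|\E_BA\|=O(n/d)=O(\sqrt n)$. Apply Lemma~\ref{lem:conc} to $u^\top Av$ for $u,v$ in a $\frac14$-net of the unit sphere of $\R^{nd}$. It follows that $\mathcal E=\{\|A\|\le C\sqrt n\}$ has $\Q_B(\mathcal E^c)\le e^{-nd}$ for large $C$.

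Suppose now that $f(A)$ is $a$-Lipschitz only on $\mathcal E$, and that $a$ and $\sup|f|$ are $n^{O(1)}$. Extend $f$ from $\mathcal E$ to an $a$-Lipschitz function. This changes its means by at most $n^{O(1)}e^{-nd}$. Therefore
\begin{equation}\label{eq:local}
\Q_B\big(|f-\E_Bf|>t+n^{-1}\big)\le e^{-nd}+2e^{-cdt^2/a^2},\qquad|\E_Bf-\E_0f|\le Can/\sqrt d+n^{-1}.
\end{equation}

\subsection{A sharp sub-Gaussian inequality for random rotation matrices}

\begin{theorem}\label{thm:subg}
Let $\Phi_d(B)=\E e^{\langle B,U\rangle}$, with $U$ uniform on $\mathrm O(d)$. For all $B\in\R^{d\times d}$,
\[
\log\Phi_d(B)\le\frac{\|B\|_\F^2}{2d},\qquad\text{and for }d\ge2,\qquad\log\cZ(B)\le\Big(1+\frac{11}d\Big)\frac{\|B\|_\F^2}{2d}.
\]
\end{theorem}
\begin{proof}
First let $B=bI$. The moment $\E(\Tr U)^{2j}$ is the dimension of the space of $\mathrm O(d)$-invariants in $(\R^d)^{\otimes2j}$. By the first fundamental theorem of invariant theory, this space is spanned by the $(2j-1)!!$ pairings. Odd moments vanish, so $\Phi_d(bI)\le e^{b^2/2}$, as claimed. This also covers $d=1$.

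We use induction on $d$. Fix $r>1/d$, and let $B$ maximize $\log\Phi_d(B)-r\|B\|_\F^2/2$. A maximizer exists because $\log\Phi_d$ grows at most linearly. Suppose that the maximum is positive. By invariance we may take $B$ diagonal, with $b=b_1=\dots=b_k>b_{k+1}\ge\dots\ge b_d\ge0$. The first paragraph shows that $k<d$. In this proof $\E^B$ denotes Haar measure on $\mathrm O(d)$ tilted by $e^{\langle B,U\rangle}$.

The identity $\E^BU=rB$ holds at every maximizer, and so along $e^{t\Omega}Be^{t\Omega'}$ for skew-symmetric $\Omega,\Omega'$. Let $i\le k<j$. Since $b_i^2\ne b_j^2$, we can choose $\Omega,\Omega'$ with $\Omega B+B\Omega'=e_ie_j^\top$. Differentiating at $t=0$ shows that $U_{ij}$ has variance $r$, and its mean is zero. Let $U'$ be the upper left $k\times k$ block of $U$. The first $k$ rows of $U$ are unit vectors, so
\begin{equation}\label{eq:rows}
k=\E^B\|U'\|_\F^2+rk(d-k).
\end{equation}
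Let $B'$ be $B$ with its first $k$ diagonal entries set to zero, and let $\varphi=\Phi_k(bU')$. The law $\E^{B'}$ and the function $\varphi$ are invariant under the action of $\mathrm O(k)$ on the first $k$ rows. Averaging over this action gives
\[
\Phi_d(B)/\Phi_d(B')=\E^{B'}\varphi,\qquad\E^B\log\varphi=\E^{B'}[\varphi\log\varphi]/\E^{B'}\varphi .
\]
Now use, in order, the maximality of $B$, Jensen's inequality for $t\log t$, and the induction hypothesis:
\[
\frac{rkb^2}2\le\log\E^{B'}\varphi\le\E^B\log\varphi\le\frac{b^2}{2k}\,\E^B\|U'\|_\F^2 .
\]
With \eqref{eq:rows} this gives $k\ge rkd>k$, a contradiction. Letting $r\downarrow1/d$ proves the first bound.

For the second, let $B\ne0$, $s^2=\|B\|_\F^2/d$ and $X=\langle B,U\rangle$. If $s^2\ge d/e$, use $\cZ\le2\Phi_d$ and $\log2\le es^2/d$. Otherwise put $t=\sqrt d/s\ge1$. Moments of degree less than $d$ agree, so
\[
\cZ(B)-\Phi_d(B)\le\sum_{j\ge d}\frac{\E|X|^j}{j!}\le t^{-d}\,\E e^{t|X|}\le2\Big(\frac{es^2}d\Big)^{d/2}\le\frac{2es^2}d .
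\]
Since $\Phi_d\ge1$, in both cases $\log\cZ(B)\le(1+4e/d)s^2/2$.
\end{proof}

The sharp constant is what makes the next bound valid for all $t<1$.

\begin{lemma}\label{lem:second}
Let $U_1,\dots,U_m$ be independent and uniform on $\SO(d)$, with $m\le n$. Put $\Sigma=\sum_iU_i$, $t=m\rho^2$ and $\mathsf k(U)=\cZ(\lambda(I+U))/\cZ(\lambda I)^2$. If $\eta\ge0$ and $t+\eta\le t_0$ for a fixed $t_0<1$, then
\[
\log\E\Big[e^{\eta d\|\Sigma\|_\F^2/(2m)}\prod_{i<j}\mathsf k(U_iU_j^\top)\Big]\le\frac{d^2}2\Big[-\log(1-t-\eta)-t-\frac{t^2}2\Big]+o(n).
\]
\end{lemma}
\begin{proof}
Let $b=\lambda^2/d$ and write $\log\mathsf k(U)=b\Tr U+\mathsf h(U)$. By Lemma~\ref{lem:mean}, $\log\cZ(B)-\|B\|_\F^2/(2d)$ is $O(d^{-5/2})$-Lipschitz on $\{\|B\|\le2\lambda\}$. Since $\|\lambda(I+U)\|_\F^2/(2d)=\lambda^2+b\Tr U$, the same is true of $\mathsf h$.

The function $\mathsf k$ is a convolution of two probability densities, so its Haar mean is one. By Jensen's inequality and Lemma~\ref{lem:conc},
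\[
0\ge\log\cZ(bI)+\E_{\nu_{bI}}\mathsf h=\log\cZ(bI)+\E_0\mathsf h+O(d^{-3}).
\]
From $e^z\ge1+z+z^2/2+z^3/6$ we get $\cZ(bI)\ge1+b^2/2$. Hence $\E_0\mathsf h\le-b^2/2+O(d^{-3})$, and
\[
\sum_{i<j}\log\mathsf k(U_iU_j^\top)\le\frac{td}{2m}\|\Sigma\|_\F^2-\frac{td^2}2-\frac{t^2d^2}4+O(\sqrt n)+D,\qquad D=\sum_{i<j}\big(\mathsf h(U_iU_j^\top)-\E_0\mathsf h\big).
\]
The function $D$ is centered and $O(n^{3/2}d^{-5/2})$-Lipschitz. Thus $\log\E e^{sD}\le Cs^2n^3/d^6\le C's^2$ for all $s$.

Let $G$ be a standard Gaussian $d\times d$ matrix. When $\tau(1+11/d)<1$, Theorem~\ref{thm:subg} gives
\[
\E e^{\tau d\|\Sigma\|_\F^2/(2m)}=\E_G\,\cZ\big(\sqrt{\tau d/m}\,G\big)^m\le\big(1-\tau(1+11/d)\big)^{-d^2/2}.
\]
Apply H\"older's inequality, with exponent $1+n^{1/4}$ on $e^D$ and $1+n^{-1/4}$ on the other factor.
\end{proof}

\subsection{The spectrum of the noise}
Condition on $(x,R)$, and let $W=A-\E A$ and $\widetilde W_S=W_S/\sqrt{|S|}$. Let $\mu$ be the semicircle law on $[-2,2]$, with moments $\mu_k$. Its Stieltjes transform $\mathfrak s(z)=\int(z-t)^{-1}d\mu(t)$ tends to $1$ as $z\downarrow2$.

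\begin{lemma}\label{lem:spec}
W.h.p., $\|\widetilde W_S\|\le2+o(1)$ uniformly over $|S|\ge n/(2K)$. For each such $S$, fix a matrix $V_S$ with $|S|d$ rows and at most $Kd$ orthonormal columns. For every fixed polynomial $f$, w.h.p.\ $\|V_S^\top f(\widetilde W_S)V_S-(\int f\,d\mu)I\|=o(1)$ uniformly in $S$.
\end{lemma}
\begin{proof}
Let $m=|S|$, and expand powers of $W_S$ over walks. A walk that uses some edge exactly once has mean zero. Any other walk of length $k$ contributes a block of norm at most $(1+\bar\rho)^k$.

Consider a scalar $m\times m$ Wigner matrix whose entries $\chi$ are centered and satisfy $\chi^2=\chi+1$. Then $\E\chi^2=1$ and $\E\chi^j\ge1$ for all $j\ge2$. So the number of closed walks of length $2k$ with no edge used exactly once is at most the expected trace of the $2k$-th power of this matrix. For bounded entries and $k=O(\log^2m)$, that trace is at most $k^{O(1)}4^km^{k+1}$~\cite[Section 2.3]{Tao}. Taking $k=\lceil\log^2m\rceil$ gives $\E\|\widetilde W_S\|\le2+o(1)$.

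Now fix $k$. A walk from $i$ to $j\ne i$ uses some edge an odd number of times. If it uses no edge exactly once, it visits at most $(k+1)/2$ nodes. So the off-diagonal blocks of $\E\widetilde W_S^k$ have norm $O(m^{-3/2})$. In a diagonal block the leading walks traverse each edge of a tree twice. Each of them contributes $(1+o(1))m^{-k/2}I$, as one sees by removing leaves, since $\E W_{ij}W_{ji}$ is $I$ or $(1-\bar\rho^2)I$. Hence $\|\E\widetilde W_S^k-\mu_kI\|=o(1)$.

For unit vectors $u,v$, both $\|\widetilde W_S\|$ and $u^\top\widetilde W_S^kv$ are $O(n^{-1/2})$-Lipschitz on $\mathcal E$. By \eqref{eq:local}, they deviate from their means by $n^{-1/8}$ with probability at most $e^{-cn^{5/4}}$. Take a union bound over $S$ and over nets of size $e^{O(d)}$ in the range of $V_S$.
\end{proof}

\begin{remark}\label{rem:spec}
Let $V$ be an orthonormal basis of the range of $M^*$, and let $b=\sqrt{\alpha/K}$. Then $A/\sqrt n=\widetilde W_{[n]}+bVV^\top+o(1)$. By Lemma~\ref{lem:spec}, the spectral measures of $A/\sqrt n$ at the columns of $V$ converge uniformly to the law with Stieltjes transform $\mathfrak s/(1-b\mathfrak s)$. For $b\le1$ this law has no mass on $[2,\infty)$. The proof above, applied to the standard basis vectors, also gives the semicircle law for $A/\sqrt n$. So its top $Kd$ eigenvalues are at least $2-o(1)$. Hence, for $\alpha\le K$, the projector $P$ onto the top $Kd$ eigenvectors has $\langle P,M^*\rangle=o(nd)$ w.h.p.
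\end{remark}

\section{Proof of main results}
\label{app:B}

\subsection{Cycle statistics}
\label{app:prop}
\begin{proof}[Proof of Proposition~\ref{prop:main}]
(a) The edges of a cycle are independent, and $\|\E_BA_{ij}-B_{ij}/d\|=O(d^{-5/2})$. Replacing each mean by $B_{ij}/d$ changes $\E_BH[w]$ by $O(d\rho^\ell n^\ell\cdot d\cdot d^{-\ell-3/2})=O(\sqrt d)$. Each cycle corresponds to $2\ell$ sequences. Adding the sequences that repeat a color costs $O(n/\log n)$.

\emph{Integration by parts.} Let $f,f'$ have Euclidean gradients $G_e,G_e'$ with respect to the blocks $A_e$, $e=(i<j)$. Let $\Gamma(f,f')$ be $\frac2{d-1}$ times the inner product of their Riemannian gradients. Explicitly,
\[
\Gamma(f,f')=\Gamma_1-\Gamma_2,\qquad\Gamma_1=\frac1{d-1}\sum_e\langle G_e,G'_e\rangle,\qquad\Gamma_2=\frac1{d-1}\sum_e\Tr(G_e^\top A_eG_e'^\top A_e).
\]
The trace of an $\ell$-cycle is an eigenfunction of the product Laplacian, with eigenvalue $-\ell(d-1)/2$. Let $H^\flat[w]$ be $H[w]$ with its $\ell$-th term divided by $\ell$, and let $f_B=\sum_e\langle B_e,A_e\rangle$. Green's formula under $\Q_B$ gives, for Lipschitz $g$,
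\begin{equation}\label{eq:stein}
\E_B[h_w\,g]=\E_B\,\Gamma(H^\flat[w],g)+\E_B[r_w\,g],\qquad r_w:=\Gamma(H^\flat[w],f_B)-\E_BH[w].
\end{equation}
Taking $g=1$ shows that $\E_Br_w=0$. Put $\Gamma_{ww'}=\Gamma(H^\flat[w],H[w'])$. We claim that for each pair $w,w'$,
\begin{equation}\label{eq:claim}
|r_w|+|\Gamma_{ww'}-\V(w,w')|=o(n)\quad\text{with probability at least }1-e^{-cn^{3/2}}.
\end{equation}
The left side is always at most $n^{O(1)}$.

\emph{Proof of \eqref{eq:claim}.} Split the cycles by their sequence of colors. Then $H[w]$ and $H^\flat[w]$ are sums of $\tO(1)$ terms $O(d\rho^\ell)\Tr(D_1AD_2A\cdots D_\ell A)$, with diagonal matrices $D_a$ of norm $O(1)$. Note that $d\rho^\ell=O(n^{-(\ell-1)/2})$. Let $G(A)$ be the symmetric block matrix of gradients of either function. For $A,A'\in\mathcal E$, telescoping gives
\begin{equation}\label{eq:grad}
\|G(A)\|=\tO(1),\qquad\|G(A)\|_\F=\tO(\sqrt{nd}),\qquad\|G(A)-G(A')\|_\F\le\tO(n^{-1/2})\|A-A'\|_\F .
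\end{equation}
In the same way, $H[w]$ is $\tO(\sqrt{nd})$-Lipschitz on $\mathcal E$. The gradient of $f_B$ is constant, with $\|B_e\|=O(1)$ and $\|B\|_\F=O(n\sqrt d)$.

It follows that $r_w$ and $\Gamma_{ww'}$ are $\tO(\sqrt{n/d})$-Lipschitz on $\mathcal E$. Indeed, varying a gradient costs at most $d^{-1}\cdot\tO(n^{-1/2})\cdot n\sqrt d$. Varying an explicit factor $A_e$ costs at most $Cd^{-1}\|G\|_\F\max_e\|G'_e\|$. By \eqref{eq:local}, both quantities are within $n^{4/5}$ of their means with the stated probability.

It remains to compute $\E_B\Gamma_{ww'}$. Its part $\Gamma_1$ is $\tO(d^{-1/2})$-Lipschitz on $\mathcal E$, so $|\E_B\Gamma_1-\E_0\Gamma_1|=\tO(n/d)$ by \eqref{eq:local}. For $\Gamma_2$, note that $G_e$ and $G_e'$ do not depend on $A_e$, by multilinearity. As a function of $A_e$, the term $\Tr(G_e^\top A_eG_e'^\top A_e)$ has Haar mean $\langle G_e,G'_e\rangle/d$ and Lipschitz constant at most $2\|G_e\|_\F\|G'_e\|_\F$. By Lemma~\ref{lem:conc} with $k=1$,
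\[
|\E_B\Gamma_2|\le Cd^{-3/2}\,\E_B\|G\|_\F\|G'\|_\F=\tO(n/\sqrt d).
\]
This holds for $B=0$ as well. Thus $\E_B\Gamma_{ww'}=\E_0\Gamma_{ww'}+o(n)$, and $\E_0\Gamma_{ww'}=\E_0[H[w]H[w']]$ by \eqref{eq:stein}. The traces of distinct cycles are orthonormal under $\Q_0$, so the last quantity is $\V(w,w')+O(n/\log n)$. This proves \eqref{eq:claim}.

(b) Let $\phi(s)=\E_Be^{s(h_w\wedge Cn)}$ for $0\le s\le1$. By \eqref{eq:stein} and \eqref{eq:claim},
\begin{align*}
\phi'(s)\le\E_B\big[h_we^{s(h_w\wedge Cn)}\big]&=\E_B\big[(s\Gamma_{ww}1\{h_w<Cn\}+r_w)\,e^{s(h_w\wedge Cn)}\big]\\
&\le(s\V(w,w)+o(n))\phi(s)+n^{O(1)}e^{Cn-cn^{3/2}}.
\end{align*}
Gronwall's inequality gives the first claim. For the tail bound, apply it to $\pm(t/v)w$ with $C=t^2/v$, and use Markov's inequality.

(c) Let $F(z)=\log\sum_we^{b_w+z_w}$. Then $\sum|\partial_wF|=1$ and $\sum|\partial_w\partial_{w'}F|\le2$. Take $g$ independent of $A$. By \eqref{eq:stein} and Gaussian integration by parts,
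\[
\frac{\mathrm d}{\mathrm ds}\E F(\sqrt s\,h+\sqrt{1-s}\,g)=\frac12\sum_{w,w'}\E\big[(\Gamma_{ww'}-\E g_wg_{w'})\,\partial_w\partial_{w'}F\big]+\frac1{2\sqrt s}\sum_w\E[r_w\,\partial_wF].
\]
A union bound in \eqref{eq:claim} shows that this is $o(n)/\sqrt s$. Hence $\E F(h)=\E F(g)+o(n)$. The function $F(h)-F(0)$ is $\tO(\sqrt{nd})$-Lipschitz on $\mathcal E$. By \eqref{eq:local}, it is within $n^{2/3}$ of its mean with probability $1-O(n^{-2})$. The same concentration holds for the maximum. Finally, the maximum is within $Cn/\beta$ of $\beta^{-1}\log\sum_we^{\beta(b_w+z_w)}$. Apply the comparison of means to the weights $\beta w$, and let $\beta\to\infty$ after $n$.
\end{proof}

We use below that the two Gaussian functionals in (c) are themselves within $o(n)$ of their means w.h.p. This follows from Gaussian concentration, since all variances are $O(n)$.

\subsection{Weak recovery by an SDP}
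\begin{proof}[Proof of Lemma~\ref{lem:sdp}]
Condition on $(x,R)$, and fix a finite set $\cN\subset\R$. For $\sigma\in\cN^n$ put $\bar\sigma=\Pi\sigma$. Then $\sigma^\top Y\sigma=H[w^\sigma]$, where
\[
w^\sigma(i_1,\dots,i_\ell)=\Lambda_L^{-1/2}K^{1-\ell}\sum_{a\ne b}\bar\sigma_{i_a}\bar\sigma_{i_b}.
\]
Since $\bar\sigma$ has mean zero and $x$ is balanced,
\begin{align*}
\avg_\ell(w^\sigma w^{\sigma'})&=2\ell(\ell-1)\Lambda_L^{-1}K^{2-2\ell}\langle\bar\sigma,\bar\sigma'\rangle^2/n^2,\\
\avg_\ell(w^\sigma w_x)&=\ell(\ell-1)\Lambda_L^{-1/2}K^{3-2\ell}\,\bar\sigma^\top Z\bar\sigma/n^2+o(1).
\end{align*}
We have $\gamma K^2\sum_{\ell=3}^L(\ell-1)(\alpha/K)^\ell=2\Lambda_L$. So \eqref{eq:H} gives
\[
\V(w^\sigma,w^{\sigma'})=\tfrac2n\langle\bar\sigma,\bar\sigma'\rangle^2+o(n),\qquad\V(w^\sigma,w_x)=\sqrt{\Lambda_L}\,\tfrac Kn\,\bar\sigma^\top Z\bar\sigma+o(n).
\]
The first is the covariance of $\bar\sigma^\top\Xi\bar\sigma$, where $\Xi$ is a GOE matrix with off-diagonal variance $1/n$. By the second, $\sigma^\top N\sigma=h_{w^\sigma}+o(n)$. Proposition~\ref{prop:main}(c) therefore lets us replace $\pm N$ by $\Pi\Xi\Pi$ in maxima over $\cN^n$.

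\emph{Upper bound.} Since $\|\Xi\|\to2$, w.h.p.\ $|\sigma^\top N\sigma|\le2\|\sigma\|^2+o(n)$ on $\cN^n$. Let $D=\pm N-2I$. Taking $\cN=\{0,\pm1\}$ and polarizing gives $|s^\top Ds'|\le7n$ for all sign vectors $s,s'$. Grothendieck's inequality then gives, for any square-integrable random variables $f_i,f'_j$,
\[
\Big|\sum_{i,j}D_{ij}\,\E f_if'_j\Big|\le Cn\max_i\|f_i\|_{L^2}\max_j\|f'_j\|_{L^2}.
\]
Given $\eta\in(0,1)$, choose $\cN$ so that rounding a centered Gaussian of variance at most one to $\cN$ has $L^2$ error at most $\eta$. For feasible $X$, let $g\sim N(0,X)$ and let $\sigma$ be its rounding. Then
\[
\langle D,X\rangle=\E_g\,\sigma^\top D\sigma+\E_g\,(g+\sigma)^\top D(g-\sigma)\le o(n)+3C\eta n .
\]
Since $\eta$ is arbitrary, this is the first claim.

\emph{Lower bound.} Let $v$ be the unit vector along $\one_{C_1}/|C_1|-\one_{C_2}/|C_2|$. Then $v\perp\one$, $\|v\|_\infty=O(n^{-1/2})$ and $\frac Kn\Pi Z\Pi\succeq(1-o(1))vv^\top$. Put $b=\sqrt{\Lambda_L}>1$. On $\one^\perp$, the matrix $bvv^\top+\Pi\Xi\Pi$ is a rank-one deformation of a GOE matrix. Its top eigenvalue tends to $b+1/b>2$~\cite{FP}.

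By rotation invariance, its top unit eigenvector is a combination of $v$ and a uniformly random unit vector in $\{\one,v\}^\perp$. After multiplication by $\sqrt n$, the latter is within $o(\sqrt n)$ of a standard Gaussian vector. So for any $\eta>0$ there is a fixed $\cN$ such that, w.h.p., $\sqrt n$ times the eigenvector is within $\eta\sqrt n$ of some $\sigma\in\cN^n$. The matrix has bounded norm, so for small $\eta$ we get $\sigma^\top(bvv^\top+\Pi\Xi\Pi-2I)\sigma\ge2cn$. Hence $\max_{\sigma\in\cN^n}\sigma^\top(Y-2I)\sigma\ge cn$ w.h.p. A fixed multiple of $\sigma\sigma^\top$ is feasible for \eqref{eq:sdp}.
\end{proof}

\subsection{The information-theoretic limit for two clusters}
\begin{proof}[Proof of Lemma~\ref{lem:lik}]
By Proposition~\ref{prop:main}(a,b), w.h.p.\ $H_x=nv_L+o(n)$ and $\max_y|H_y|\le Cn$, for a constant $C>2v_L$. Also $\E_0\exp(H_y\wedge Cn-nv_L/2)\le e^{o(n)}$ for balanced $y$. If $A$ has density $f$ with respect to $\Q_0$, and $g\ge0$, then $\PP(f\le e^{-\varepsilon n}g)\le e^{-\varepsilon n}\E_0g$. Taking $f=p_x$ given $x$, and then $f=p$, proves the two lower bounds.

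For the upper bound, condition on $x$. Let $R,R'$ be independent uniform families of rotations, and let $M,M'$ be the corresponding matrices $M^*$. Put $B=\lambda(M+M')$ and $U_i=R_i^\top R_i'$. Since $\cZ$ is invariant under left and right rotations,
\begin{equation}\label{eq:prod}
\frac{\mathrm d\Q_{\lambda M}}{\mathrm d\Q_0}\cdot\frac{\mathrm d\Q_{\lambda M'}}{\mathrm d\Q_0}=\mathcal K\,\frac{\mathrm d\Q_B}{\mathrm d\Q_0},\qquad\mathcal K=\prod_{i<j:\ x_i=x_j}\mathsf k(U_iU_j^\top).
\end{equation}
Lemma~\ref{lem:second}, applied to each cluster with $\eta=0$, gives $\E\mathcal K\le\exp(nv_\infty+o(n))$.

On a cluster of size $m$, the matrix $M+M'$ is positive semidefinite, with rank at most $2d$ and trace $2dm$. So the trace of its $\ell$-th power is at least $2dm^\ell$. By Proposition~\ref{prop:main}(a), $\E_BH_x\ge2nv_L-o(n)$, uniformly in $R,R'$. Let $F=(2nv_L-H_x)\wedge Cn$. By \eqref{eq:prod} and Proposition~\ref{prop:main}(b) for the weight $-w_x$,
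\[
\E[p_xe^F\mid x]=\E_0[p_x^2e^F]=\E_{R,R'}\big[\mathcal K\,\E_Be^F\big]\le\exp(nv_\infty+nv_L/2+o(n)).
\]
W.h.p.\ $F=2nv_L-H_x$. Markov's inequality now gives $\log p_x\le H_x-nv_L/2+n(v_\infty-v_L+\varepsilon)$ w.h.p.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:free}]
The polynomial $\xi_L$ is even and has nonnegative coefficients. So it is convex, and there is a centered Gaussian process $g(y)$ on $\{\pm1\}^n$ with covariance $n\xi_L(r(y,y'))$. Condition on $(x,R)$. By \eqref{eq:xiL} and Proposition~\ref{prop:main}(a,c), in each of the at most $n+2$ sums we may replace $\log\tilde p_y$ by
\[
nc_L/2+\sqrt{nc_L}\,\zeta+\mathcal H_1(y),\qquad\mathcal H_1(y)=g(y)+n\xi_L(r(x,y))-n\xi_L(1)/2 ,
\]
and take the expected logarithm. We bound the result by Guerra's interpolation, in the form used by El Alaoui and Krzakala~\cite{EK}.

Fix $a\in[0,1]$ and put $h=\xi_L'(a)$. With independent standard Gaussians $\zeta_i$, let
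\[
\mathcal H_s(y)=\sqrt s\,g(y)+sn\big(\xi_L(r(x,y))-\tfrac12\xi_L(1)\big)+\sum_i\Big[\sqrt{(1-s)h}\,\zeta_iy_i+(1-s)h\big(x_iy_i-\tfrac12\big)\Big].
\]
For a set $\mathcal O$ of labellings, let $\phi(s)=\frac1n\E\log2^{-n}\sum_{y\in\mathcal O}e^{\mathcal H_s(y)}$. Let $y,y'$ be independent samples from the associated Gibbs measure. Gaussian integration by parts gives
\[
\phi'(s)=\E\big[\chi(r(x,y))-\tfrac12\chi(r(y,y'))\big],\qquad\chi(r):=\xi_L(r)-hr\ge\chi(a).
\]
If $\mathcal O=\{y:r(x,y)=a\}$, then $\phi(0)\le\psi(h)$ and $\phi'\le\chi(a)/2$. So $\phi(1)\le\Psi_L(a)$. With the symmetry $\mathcal H_1(-y)=\mathcal H_1(y)$, this proves the upper bound.

Now let $\mathcal O$ be the whole cube. Then $\phi$ does not depend on $x$, and $\phi(0)=\psi(h)$. For uniform $x$, the Gibbs measure is the posterior of $x$ given its tensor powers in Gaussian noise. So $(x,y)$ and $(y,y')$ have the same law, and $\phi'\ge\chi(a)/2$. Thus $\phi(1)\ge\max\Psi_L$. A posterior sample is balanced w.h.p., so restricting to balanced $y$ changes the sum by a factor $1-o(1)$ in probability. By Gaussian concentration, the restricted expected logarithm is at least $n\max\Psi_L-o(n)$ for a set of $x$ of probability $1-o(1)$. This proves the lower bound.
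\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pot}]
Let $\mathsf m(h)=\E\tanh(h+\sqrt h\,\zeta)=2\psi'(h)$. Then
\begin{equation}\label{eq:dPsi}
\Psi'(a)=\tfrac12\xi''(a)\,[\mathsf m(\xi'(a))-a].
\end{equation}
In particular $\Psi'(1)<0$. Since $\mathsf m(h)=h+O(h^2)$, we have $\Psi^*>0$ when $\Lambda>1$. Since $\psi(h)\ge h/2-\log2$, we have $\Psi(1)\ge\xi(1)/2-\log2$, which tends to infinity as $\alpha\uparrow1$. Thus $\alpha_*<1$ and $\alpha_*\le\alpha_c$.

Next we prove monotonicity in $\alpha$. By \eqref{eq:xiL} and $\gamma=\lambda^2/(2\alpha)$, both $\xi(r)$ and $\xi'(r)$ increase strictly with $\alpha$ when $r>0$. Suppose that $\Psi_\alpha(a)\ge0$ for some $a>0$, and let $\alpha<\alpha'<1$. Put $h=\xi'_\alpha(a)$, and choose $a'\in(0,a)$ with $\xi'_{\alpha'}(a')=h$. By convexity of $\xi_\alpha$,
\[
\Psi_{\alpha'}(a')>\psi(h)+\tfrac12(\xi_\alpha(a')-ha')\ge\Psi_\alpha(a)\ge0 .
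\]
This proves the claims for $\alpha<\alpha_*$ and $\alpha>\alpha_*$.

Finally, let $\theta=\alpha/2\le0.36$ and $\Lambda\le1$. We have $\Lambda=2\gamma(u^2-\theta^2)$ and $u=\theta/(1-\theta)$. For $0<a<1$,
\[
\xi'(a)=\Lambda a+\frac{2\gamma u^4a^3}{1-u^2a^2}\le a+\frac{\theta\,a^3}{(2-\theta)(1-2\theta)}\le a+\frac56a^3<-\log(1-a).
\]
A Gaussian change of measure and Jensen's inequality give
\[
1-\mathsf m(h)=e^{-h/2}\,\E\frac1{\cosh(\sqrt h\,\zeta)}\ge\frac{e^{-h/2}}{\E\cosh(\sqrt h\,\zeta)}=e^{-h}.
\]
So $\mathsf m(\xi'(a))<a$, and $\Psi<0$ on $(0,1]$ by \eqref{eq:dPsi}. The two assumptions hold for all small $\alpha$, so $\alpha_*>0$. If $\lambda\ge2$, then at $\theta=0.36$ we have $\Lambda\ge0.72\,(0.64^{-2}-1)>1$. Hence they hold for all $\alpha\le\alpha_c$.
\end{proof}

\subsection{Exact recovery and synchronization}
\begin{proof}[Proof of Lemma~\ref{lem:nosync}]
Unbalanced $x$ contribute $o(1)$. Condition on a balanced $x$, and consider one cluster, of size $m$. Only the data inside it are relevant to its rotations $R$. Let $f$ be the density of these data with respect to Haar measure. Draw $R'$ from the posterior of $R$, and put $\Sigma=\sum_iR_i^\top R_i'$. The contribution of the cluster to the quantity in the lemma is
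\[
\sum_{i,j}\E\langle R_iR_j^\top,R_i'R_j'^\top\rangle=\E\|\Sigma\|_\F^2 .
\]
The joint density of the data, $R$ and $R'$ is the product in \eqref{eq:prod}, restricted to the cluster, divided by $f$. Also $\PP(f<n^{-2})\le n^{-2}$. Fix $0<\eta<1-\alpha$. By Lemma~\ref{lem:second}, with $R,R'$ independent on the right,
\[
\PP(\|\Sigma\|_\F^2\ge bmd)\le n^{-2}+n^2\,\E\big[\mathcal K\,1\{\|\Sigma\|_\F^2\ge bmd\}\big]\le n^{-2}+n^2e^{O(d^2)-\eta bd^2/2}.
\]
This is at most $2n^{-2}$ for a large constant $b$. Since $\|\Sigma\|_\F^2\le m^2d$, we get $\E\|\Sigma\|_\F^2=O(nd)$.
\end{proof}

In the remaining proofs we condition on $(x,R)$.

\begin{proof}[Proof of Lemma~\ref{lem:almost}]
\emph{Any $\lambda$.} Assume $\delta<1/3$, and maximize $H_y$ over balanced $y$. Consider the matrix $\omega$ in \eqref{eq:omega} for the pair $(x,y)$. If every row has an entry above $1-\delta$, these entries lie in distinct columns, and $y$ has fewer than $\delta n$ errors. Otherwise $\sum_{a,b}\omega_{ab}^\ell\le K-1+(1-\delta)^{\ell-1}+o(1)$. Since $v_L\to\infty$, for large $L$ this gives $\E H_y\le(1-\frac1{2K})nv_L$, whereas $\E H_x=nv_L+o(n)$. By Proposition~\ref{prop:main}(b), all $H_y$ are within $nv_L/(5K)$ of their means, except with probability $K^n\exp(-nv_L/(50K^2)+o(n))$. This tends to zero for large $L$, so the maximizer has fewer than $\delta n$ errors w.h.p.

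\emph{Efficient initialization.} We argue as Gu\'edon and Vershynin~\cite{GV} do. Take $L=3$, and let $\widehat X$ maximize $\langle Y,X\rangle$ subject to $X\succeq0$, $X_{ii}=1$ and $X_{ij}\ge-1/(K-1)$. The matrix $X^*=\frac K{K-1}Z_0$ is feasible. The entries of $X^*-\widehat X$ have the signs of those of $Z_0$. Write $\|\cdot\|_1$ for the entrywise $\ell_1$ norm. Optimality and the first part of Lemma~\ref{lem:sdp} give
\[
\|X^*-\widehat X\|_1\le K\langle Z_0,X^*-\widehat X\rangle\le\frac{(4+o(1))n^2}{\sqrt{\Lambda_3}}\le\frac{5Kn^2}\lambda=:\epsilon .
\]
Choose $K$ rows of $\widehat X$ as centers and assign each row to its nearest center, so as to minimize the total $\ell_1$ distance. There are at most $n^K$ choices of centers. Taking the most accurate row of each cluster shows that the minimum is at most $2\epsilon$. So the total distance from the rows of $X^*$ to the assigned centers is at most $3\epsilon$.

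Hence all but $6K\epsilon/n$ nodes have their row of $X^*$ at distance less than $n/(2K)$ from their center. Rows of $X^*$ in different clusters are at distance at least $n/K$. So two such nodes in different clusters have different centers. If $\lambda\ge120K^3$, there are at most $n/(4K)$ exceptional nodes. The $K$ centers then match the $K$ clusters, and we have a labelling with at most $n/(4K)$ errors.

\emph{Halving the error.} Let $k\ge4K$ be a fixed integer, and let $y$ differ from $x$ in at most $n/k$ places. Give node $i$ a label $y_i'$ that maximizes
\[
s_i(b)=\sum_{\ell=k}^{2k-1}d\rho^\ell\sum_{c\in\mathcal C_\ell:\ i\in c}1\{y=b\text{ on }c\setminus\{i\}\}\Tr A_c .
\]
Suppose that $y'$ has more than $n/(2k)$ errors, and let $D$ consist of $\lceil n/(2k)\rceil$ of them. Then $H[w]=\sum_{i\in D}(s_i(x_i)-s_i(y'_i))\le0$, where $w=0$ for $\ell<k$, and for $k\le\ell<2k$,
\[
w(i_1,\dots,i_\ell)=\sum_{a=1}^\ell1\{i_a\in D\}\Big[\prod_{a'\ne a}1\{y_{i_{a'}}=x_{i_a}\}-\prod_{a'\ne a}1\{y_{i_{a'}}=y'_{i_a}\}\Big].
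\]
We bound the probability that $H[w]\le0$ for fixed $y$, $D$ and wrong labels $y'|_D$. Put $\beta=\ell|D|/n\in[\frac12,1]$. Up to $o(1)$,
\begin{align*}
\avg_\ell(ww_x)&\ge\beta\big[(\tfrac1K-\tfrac1k)^{\ell-1}-k^{1-\ell}\big]\ge c_KK^{-\ell},\\
\avg_\ell(w^2)&\le K^2\big[\beta(\tfrac1K+\tfrac1k)^{\ell-1}+\beta^2(\tfrac1K+\tfrac1k)^{\ell-2}\big]\le C_KK^{-\ell}.
\end{align*}
The constants depend only on $K$, because $(1-K/k)^{2k}\ge(3/4)^{8K}$ and $(1+K/k)^{2k}\le e^{2K}$. Let
\[
v=\frac\gamma2\sum_{\ell=k}^{2k-1}\frac{\alpha^\ell}\ell\ge\frac{\gamma\alpha}4=\frac{\lambda^2}{4K}.
\]
Then $\E H[w]\ge c_Kvn-o(n)$ and $\V(w,w)\le C_Kvn+o(n)$. By Proposition~\ref{prop:main}(b), $\PP(H[w]\le0)\le\exp(-c_K'\lambda^2n+o(n))$, where $c_K'$ does not depend on $k$ or $\alpha$. There are at most $K^{2n}$ choices of $(y,D,y'|_D)$. So for $\lambda\ge\lambda_0(K)$, w.h.p.\ every $y$ with at most $n/k$ errors is mapped to a labelling with at most $n/(2k)$ errors. The same holds for each of the $K!$ relabellings of $x$. Apply this step with $k=4K,8K,16K,\dots$, until $1/k\le\delta$.
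\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clean}]
Fix $b\in(1,\sqrt\alpha)$ and $z>2$ with $b\,\mathfrak s(z)>1$. For $f(t)=1/(z-t)$,
\[
\int(t-z)f^2\,d\mu+b\Big(\int f\,d\mu\Big)^2=\mathfrak s(z)\,(b\,\mathfrak s(z)-1)>0 .
\]
By uniform approximation, fix a polynomial $f$ for which the left side is still positive.

Let $S'=S\cap C_a$ and $m=|S'|$. Let $V$ be the stack of the blocks $R_j/\sqrt m$, $j\in S'$. Then
\[
A_{S'}/\sqrt m=\widetilde W_{S'}+\bar\rho\sqrt m\,VV^\top+o(1),
\]
and $\bar\rho\sqrt m\ge b$ if $\delta$ is small. By Lemma~\ref{lem:spec}, with $F=f(\widetilde W_{S'})V$, the $d\times d$ matrix $F^\top(A_{S'}/\sqrt m-zI)F$ is positive definite, w.h.p.\ for all $S$. So $A_{S'}$ has $d$ eigenvalues above $z\sqrt m$. By interlacing, so does $A_S$.

Now $A_S=W_S+\bar\rho M^*_{S'}+\bar\rho M^*_{S\setminus S'}-\bar\rho I$ and $\|M^*_{S\setminus S'}\|\le\delta n$. Hence
\[
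\bar\rho\,\langle P_S,M^*_{S'}\rangle\ge d\big(z\sqrt m-2\sqrt{|S|}-\bar\rho\,\delta n-o(\sqrt n)\big)\ge c_1d\sqrt n
\]
for all small $\delta$, with $c_1>0$ independent of $\delta$. This proves the first claim.

The last bound depends only on $A_S$. For $i\notin S$, the row $A_{iS}$ is independent of $A_S$, and
\[
\E\big[\|A_{iS}P_S\|_\F^2\mid A_S\big]=(1+o(1))d+\bar\rho^{\,2}\langle P_S,M^*_{S\cap C_{x_i}}\rangle .
\]
If $i\in C_a$ and the last bound holds, this is at least $(1+2c)d$, with $c>0$ independent of $\delta$. If $i\notin C_a$, it is at most $(1+K\alpha\delta+o(1))d\le(1+c/2)d$ for small $\delta$. The norm $\|A_{iS}P_S\|_\F$ is $1$-Lipschitz in $A_{iS}$. By Lemma~\ref{lem:conc}, its square falls on the wrong side of $(1+c)d$ with probability at most $2e^{-c_2d^2}$, where $c_2$ is independent of $\delta$. There are at most $Kn(e/\delta)^{\delta n}$ triples $(a,S,i)$, and $d^2\sim\gamma n$. A union bound completes the proof when $\delta$ is small enough.
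\end{proof}

\end{document}
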